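# Removing Redundancy from Query Strategies Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism answers a workload over $n$ cells by measuring a strategy, a second set of linear queries, with Laplace noise. A strategy may be square, so that it is a change of basis, or it may contain any number of redundant queries. We ask how much redundancy is needed.

For total error, none is needed up to a constant factor. Every strategy can be converted in polynomial time into a square strategy whose total error on a given workload is larger by at most an absolute constant. The exact optimum is always attained with at most $5n$ queries. For workloads of rank $r$, we determine the cost of using fewer than $r^2$ queries up to logarithmic factors.

The answer changes when one fixed strategy must preserve the error of every linear query. With $p\le n$ redundant queries, the worst-case loss is $\min\{n^{1/5},(n/p)^{1/3}\}$, again up to logarithmic factors.

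**General Terms:** Algorithms, Theory

## 1. Introduction

Differential privacy [7] limits what a published statistic can reveal about any one record. For linear queries, the basic way to achieve it is to add Laplace noise in proportion to the sensitivity of the queries. Accuracy often improves greatly if the noise is added to other queries, from which the desired answers are then computed.

Early techniques of this kind came in two forms. Some change the basis, using a Fourier or wavelet transform [3, 20]. Others ask redundant queries and reconcile the answers by least squares [10]. Li, Hay, Rastogi, Miklau and McGregor [11] unified them as the square and rectangular cases of the *matrix mechanism*, and posed the problem of finding the strategy of least total error. They also found that the hierarchical strategy, with $2n-1$ queries, and the wavelet strategy, with $n$, have errors within a factor of two of each other.

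This leaves a basic question. Is redundancy a real source of accuracy, or does every strategy have a square counterpart? The question matters for optimization because the number of queries must be fixed before a search can begin. Li et al. state that $n^2$ queries suffice for workloads with coefficients in $\{-1,0,1\}$. Later methods search over the identity plus a few queries [14], over strategies with few rows [21], or over square matrices [1]. To our knowledge, the worst-case cost of these limits on size was not known.

Under Gaussian noise the question is trivial, since any strategy can be rotated into a square one with the same error. Under Laplace noise a rotation can raise the sensitivity by a polynomial factor. Deleting queries is safe for the sensitivity, but it can leave a badly conditioned matrix.

Our main result is that a change of basis always suffices for total error. From any strategy we build a *random* square strategy whose expected error on every query is within an absolute constant of the original. The construction uses Haar wavelets with random signs. Some choices of signs may give a nearly singular matrix, so we weight each choice by a squared determinant. Under this weighting the error satisfies an inequality that does not involve $n$.

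The randomness cannot be removed if every query is to be preserved. A fixed square strategy may have to lose a factor of about $n^{1/5}$ on some query, and it never has to lose much more. We determine how this loss falls as redundant queries are allowed.

Section 2 gives background. Section 3 bounds the size of exactly optimal strategies and treats workloads of low rank. Section 4 constructs square strategies, and Section 5 studies the error of individual queries. Applications and related work follow in Sections 6 and 7. The longer proofs are in the Appendix.

## 2. Background

We write $A^t$ for the transpose and $A^+$ for the pseudo-inverse. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\preceq$ denotes the semidefinite order. The letters $C$ and $\kappa$ denote positive absolute constants.

### 2.1 Strategies and their error

The database is a vector $x$ of $n$ counts, one for each *cell*. A query is a row vector $w$, with answer $wx$. A workload $W$ and a strategy $A$ are matrices whose rows are queries. The *sensitivity* $\Delta_A$ is the largest $L_1$ norm of a column of $A$.

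The matrix mechanism adds independent Laplace noise of scale $\Delta_A/\epsilon$ to the entries of $Ax$ and estimates $wx$ by least squares. It is $\epsilon$-differentially private. Its mean squared error is $2/\epsilon^2$ times the following quantity [11].

**Definition 2.1 (Error).** For a strategy $A$ and a query $w$,
$$\mathrm{Error}_A(w)=\Delta_A^2\,\min\{|u|^2: u^tA=w\}.$$
This is infinite if no such $u$ exists. $\mathrm{TotalError}_A(W)$ is the sum of the errors of the rows of $W$. $\mathrm{Opt}(W)$ is its infimum over strategies of all sizes.

If $A$ has rank $n$, then $\mathrm{Error}_A(w)=\Delta_A^2\,w(A^tA)^{-1}w^t$, and $(A^tA)^{-1}$ is called the *error profile*. Scaling $A$ does not change its error. A strategy is *square* if it is an invertible $n\times n$ matrix.

**Example 1.** The strategy consisting of the $n$ unit counts and their total answers each of its own queries with error at most 4. It has one redundant query. If any one query is deleted, the error on that query becomes at least $n$.

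### 2.2 Light queries and signed wavelets

The *weight* of a query is its $L_1$ norm. If $\Delta_A\le1$, the weights of the rows of $A$ sum to at most $n$, so at most $n/K$ rows have weight above $K$. The other rows can be answered from unit counts, by the Schur test.

**Proposition 1 (Light queries).** *If $\Delta_A\le1$ and every row of $A$ has weight at most $K$, then $\|A\|^2\le K$.*

*Proof.* By Cauchy–Schwarz, $(Ax)_j^2\le K\sum_i|a_{ji}|x_i^2$. Sum over $j$. ∎

**Proposition 2 (Signed wavelets).** *Partition a set of cells into nonempty blocks $\beta_1,\dots,\beta_k$, and give each cell a sign $s_i=\pm1$. There is a matrix $T_s$ of sensitivity at most 4 whose rows are an orthonormal basis of*
$$\Big\{x:\ \sum_{i\in\beta_j}s_ix_i=0\text{ for all }j\Big\}.$$

*Proof.* It suffices to treat one block with all signs positive. Split the block recursively into parts whose sizes differ by at most one. For each split, take the unit vector that is supported on the two parts, is constant on each, and sums to zero. These vectors form the required basis.

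If the parts have sizes $a$ and $b$, an entry in the first part has square $b/(a(a+b))\le 2/(3a)$. Moving up from a cell, the successive sizes $a$ are at least $1,1,2,4,8,\dots$. Each column therefore has $L_1$ norm at most $\sqrt{2/3}\,(1+\sum_{i\ge0}2^{-i/2})<4$. ∎

## 3. The Size of an Optimal Strategy

Since a strategy may have any number of rows, it is not evident that $\mathrm{Opt}(W)$ is attained. We show that a strategy with too many rows can always be improved.

### 3.1 A linear bound

**Theorem 1 (Exact optimum).** *For every nonzero workload $W$, some strategy with at most $5n$ queries attains $\mathrm{Opt}(W)$.*

*Proof.* Fix any number of rows that is at least $n$. Minimize $\|V\|_F^2$ over factorizations $W=VA$ with $\Delta_A\le1$. The minimum exists by compactness. Delete each row of $A$ whose corresponding column $v_j$ of $V$ is zero, and let $m$ rows remain. It suffices to show that $m\le5n$.

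Let the columns of $U$ be an orthonormal basis for the range of $A$, and put $P=UU^t$. Minimality gives $VP=V$. Consider matrices $D=\mathrm{diag}(d_1,\dots,d_m)$ satisfying
$$\sum_j d_j|a_{ji}|=0\quad\text{for every cell }i.$$
They form a space of dimension at least $m-n$. For small $\theta$, the strategy $(I+\theta D)A$ has the same sensitivity as $A$. Its best reconstruction matrix has squared norm
$$\mathrm{tr}\big(VU\,[U^t(I+\theta D)^2U]^{-1}U^tV^t\big).$$
Expanding in $\theta$, this equals
$$\|V\|_F^2-2\theta\,\mathrm{tr}(VDV^t)+\theta^2\big(4\|VDP\|_F^2-\|VD\|_F^2\big)+O(\theta^3).$$
Since $\theta=0$ is a minimum, $4\|VDP\|_F^2\ge\|VD\|_F^2$.

Change variables to $\delta_j=d_j|v_j|$. Then $\|VD\|_F^2=|\delta|^2$ and $\|VDP\|_F^2=\delta^tQ\delta$, where $Q\succeq0$ and $Q_{jj}=P_{jj}$. So $4Q\succeq I$ on a subspace of dimension at least $m-n$. Taking traces gives $m-n\le4\,\mathrm{tr}P\le4n$. ∎

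### 3.2 Workloads of low rank

A workload of rank $r$ can be supported by $r$ queries. This suggests reducing the dimension before choosing a strategy [11, Section 3.3]. In the worst case, however, about $r^2$ queries are needed.

**Theorem 2 (Low rank).** *Let $2r\le m\le r^2$.*

*(i) Every workload $W$ of rank $r$ has a strategy with at most $m$ queries and total error at most $(1+2r^2/m)\,\mathrm{Opt}(W)$.*

*(ii) There is a workload $W$ of rank $r$, on $O(m\ln r)$ cells, for which every strategy with at most $m$ queries has total error at least $\dfrac{\kappa r^2}{m\ln^2r}\,\mathrm{Opt}(W)$.*

The proof is in Appendix A.

## 4. From Rectangular to Square Strategies

This section proves our main result.

**Theorem 3 (Square strategies).** *For every strategy $A$ there is a probability distribution on square strategies $B$ such that, for every query $w$,*
$$\mathbb E\,\mathrm{Error}_B(w)\le1620\,\mathrm{Error}_A(w).$$
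*Consequently, every workload $W$ has a square strategy of total error at most $1620\,\mathrm{Opt}(W)$.*

### 4.1 The construction

Scale $A$ so that $\Delta_A=1$. Let $G$ consist of the rows of weight above 9, with weights $L_1,\dots,L_k$. Let $A_0$ consist of the other rows, so that $\|A_0\|\le3$. If $k=0$, the identity strategy loses a factor of at most 9. Assume $k\ge1$.

Since $\sum L_j\le n$, we can partition the cells into blocks $\beta_1,\dots,\beta_k$ of sizes $\ell_j\ge\lfloor L_j\rfloor$. Any such partition will do. Note that $\ell_j\ge9$ and $L_j\le\frac{10}9\ell_j$.

Given signs $s\in\{\pm1\}^n$, let $\xi_j$ be the vector equal to $2s_i$ on $\beta_j$ and zero elsewhere. Put
$$\Xi=[\xi_1\ \cdots\ \xi_k],\qquad N=G^t+\Xi.$$
Asking $G$ and all unit counts would take $n+k$ queries. We save $k$ of them by measuring the counts only modulo the columns of $N$. The term $G^t$ makes these columns visible to the queries in $G$. The term $\Xi$ keeps the sensitivity low.

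**Definition 4.1 (The strategy $B_s$).** Write $x=Nc+\zeta$ with $c\in\mathbb R^k$ and $\Xi^t\zeta=0$. The $n\times n$ matrix $B_s$ is defined by
$$B_sx=\Big(\tfrac13(Gx+9c),\ \ T_s\zeta\Big).$$

**Proposition 3 (Sensitivity).** *For every $s$, the decomposition $x=Nc+\zeta$ exists and is unique, and $\Delta_{B_s}\le10$.*

*Proof.* The condition on $\zeta$ is the square linear system $4\ell_jc_j=\xi_j^t(x-G^tc)$. Put $\|c\|_*=\sum_j\ell_j|c_j|$. Any solution satisfies
$$2\|c\|_*\le\|x\|_1+\|G^tc\|_1\le\|x\|_1+\tfrac{10}9\|c\|_*.$$
Hence $\|c\|_*\le\frac98\|x\|_1$. Taking $x=0$ shows that the system is nonsingular.

Now let $\|x\|_1=1$. Since $T_s\Xi=0$, we have $T_s\zeta=T_s(x-G^tc)$. This vector has $L_1$ norm at most $4(1+\frac54)=9$. The first component of $B_sx$ has $L_1$ norm at most $\frac13(1+\frac98)<1$. ∎

### 4.2 The analysis of error

Say that $z=(b,3a)\in\mathbb R^{n+k}$ *represents* $w$ if $w=b^t+a^tG$. Let $z_0$ be the shortest representation of $w$. If $w=u^tA$, we may take $a$ to be the part of $u$ on $G$, and $b=A_0^tu_0$, where $u_0$ is the rest of $u$. Therefore
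$$|z_0|^2\le9\,\mathrm{Error}_A(w).\tag{1}$$

Let $F=[\,G\ \ -3I\,]$. The representations of $w$ form the affine space $z_0+\mathrm{range}(F^t)$, so $Fz_0=0$. Since $FF^t\succeq9I$, we have $FF^+=I$ and $\|F^+\|\le\frac13$. From now on each $\xi_j$ is padded with $k$ zeros when it is paired with a vector in $\mathbb R^{n+k}$. Define
$$M=I+F^+\Xi^t.$$

**Proposition 4 (Deriving answers).** *If $M$ is invertible, then $B_s$ is invertible and $\mathrm{Error}_{B_s}(w)\le100\,|M^{-1}z_0|^2$.*

*Proof.* Let $z=(b,3a)=M^{-1}z_0$. Then $z=z_0-F^+\Xi^tz$, so $z$ represents $w$. Multiplying by $F$ gives $Fz+\Xi^tz=0$, which says that $N^tb=9a$. Thus
$$wx=a^tGx+b^tNc+b^t\zeta=(3a)^t\,\tfrac13(Gx+9c)+(T_sb)^t\,T_s\zeta.$$
This expresses $w$ in the rows of $B_s$, with coefficients of norm at most $|z|$. It applies to every $w$, so $B_s$ is invertible. Proposition 3 gives the error bound. ∎

We do not try to show that $M$ is well conditioned. We work instead with the adjugate,
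$$\hat z=\mathrm{adj}(M)\,z_0,$$
which equals $\det(M)\,M^{-1}z_0$ when $M$ is invertible. For every $s$ we have $M\hat z=\det(M)z_0$, that is,
$$\hat z=\det(M)\,z_0-F^+\Xi^t\hat z.$$
The two terms on the right are orthogonal because $Fz_0=0$. Hence
$$\det(M)^2|z_0|^2\ \le\ |\hat z|^2\ \le\ \det(M)^2|z_0|^2+\frac19\sum_j(\xi_j^t\hat z)^2.\tag{2}$$

The vector $\hat z$ depends on $\xi_j$. The next lemma shows that the last sum can nevertheless be bounded as if it did not.

**Lemma 1 (One block).** *Fix the signs outside $\beta_j$, and let $\mathbb E_j$ denote the average over uniform signs in $\beta_j$. Then*
$$\mathbb E_j(\xi_j^t\hat z)^2\le4\,\mathbb E_j\sum_{i\in\beta_j}\hat z_i^2.$$

*Proof.* Write $M=M_0+f\xi_j^t$, where $f$ is column $j$ of $F^+$ and $M_0$ does not depend on $\xi_j$. If $M_0$ is invertible, the Sherman–Morrison formula gives
$$\mathrm{adj}(M)=\det(M_0)\Big[(1+\xi_j^tM_0^{-1}f)M_0^{-1}-M_0^{-1}f\xi_j^tM_0^{-1}\Big].$$
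So $\mathrm{adj}(M)$ is an affine function of $\xi_j$, and $\xi_j^t\,\mathrm{adj}(M)=\xi_j^t\,\mathrm{adj}(M_0)$. By continuity, both facts also hold for singular $M_0$.

Let $y=\mathrm{adj}(M_0)z_0$. The two facts give $\mathbb E_j\hat z=y$ and $\xi_j^t\hat z=\xi_j^ty$. By Jensen's inequality,
$$\mathbb E_j(\xi_j^t\hat z)^2=4\sum_{i\in\beta_j}y_i^2\le4\,\mathbb E_j\sum_{i\in\beta_j}\hat z_i^2.\qquad∎$$

*Proof of Theorem 3.* Average (2) over uniform signs and apply Lemma 1. Since the blocks are disjoint,
$$\mathbb E|\hat z|^2\le\mathbb E[\det(M)^2]\,|z_0|^2+\tfrac49\,\mathbb E|\hat z|^2.$$
The determinant is affine in each $\xi_j$, so $\mathbb E\det M=1$ and $\mathbb E[\det(M)^2]\ge1$.

Now draw $s$ with probability proportional to $\det(M)^2$. This distribution does not depend on $w$, and it is supported on invertible $M$. Under it, the expectation of $|M^{-1}z_0|^2$ is at most
$$\frac{\mathbb E|\hat z|^2}{\mathbb E[\det(M)^2]}\le\frac95|z_0|^2.$$
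Proposition 4 and (1) give the factor $100\cdot\frac95\cdot9=1620$.

For the last assertion, take $A$ optimal for $W$ and sum over the rows of $W$. Some $s$ does at least as well as the average. ∎

### 4.3 Finding the signs

We do not know how to sample efficiently from the distribution above. For a given workload this is unnecessary. Lemma 1 involves one block at a time, so it is enough to find a distribution that barely changes when one block is resampled.

**Theorem 4 (Efficient conversion).** *Given $A$ and $W$, a randomized algorithm finds a square strategy $B$ with*
$$\mathrm{TotalError}_B(W)\le3600\,\mathrm{TotalError}_A(W).$$
*Its expected number of arithmetic operations is polynomial in the dimensions of $A$ and $W$.*

The proof is in Appendix B. The algorithm does not read the database, so it has no privacy cost.

## 5. Preserving the Error Profile

The hierarchical and wavelet strategies are close on *every* query [11]. Theorem 3 gives such a guarantee only on average over the strategy. We now ask what one fixed strategy can achieve.

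**Definition 5.1 (Profile loss).** For $0\le p\le n$, let
$$\rho(n,p)=\sup_A\ \inf_B\ \max_{w\ne0}\ \frac{\mathrm{Error}_B(w)}{\mathrm{Error}_A(w)}.$$
Here $A$ ranges over all strategies of rank $n$, and $B$ over those with at most $n+p$ queries.

Taking $A=I$ shows that $\rho\ge1$. There is also a simple upper bound.

**Proposition 5 (Identity plus $p$ queries).** *For $p\ge1$, $\rho(n,p)\le4n/p$.*

*Proof.* Let $\Delta_A=1$, and let $B$ consist of the identity and the $p$ heaviest rows of $A$. Then $\Delta_B\le2$. The other rows of $A$ have weight at most $n/p$, so $A^tA\preceq(n/p)B^tB$ by Proposition 1. ∎

Thus $2n$ queries preserve every profile up to a constant. For smaller $p$, the true loss is much less than $n/p$, but it is still polynomial.

**Theorem 5 (The value of redundancy).** *Let $n\ge2$ and $\lambda_0=\min\{n^{1/5},(n/p)^{1/3}\}$, with $\lambda_0=n^{1/5}$ when $p=0$. Then*
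$$\frac{\kappa\lambda_0}{\ln n}\ \le\ \rho(n,p)\ \le\ C(\lambda_0+\ln^3n)\ln n.$$

The upper bound is proved in Appendix D. It modifies the construction of Section 4 by placing the term $G^t$ on a small random set of cells, which are then measured less accurately than the others.

The lower bound is proved in Appendix E, for the identity together with random queries $G$. Suppose that $B$ has little redundancy and answers both the unit counts and $G$ well. Then the directions that its light rows fail to measure must be unusually well aligned with $G$. Light rows of low sensitivity have a short approximate description, too short to achieve this alignment for random $G$.

## 6. Applications

**Exact optimization.** Li et al. [11] express the best strategy with $m$ queries as a rank-constrained semidefinite program. By Theorem 1, taking $m=5n$ gives the optimum over all sizes. The strategy then has $5n^2$ entries rather than $n^3$, and the workload coefficients need not lie in $\{-1,0,1\}$.

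**Restricted searches.** By Theorem 3, restricting a search for least total error to square matrices costs at most a constant factor on any workload. By Proposition 5, the same holds for the identity plus $p=\Omega(n)$ signed queries. The $p$-Identity strategies of [14] also require nonnegative coefficients, a restriction we do not analyze. In contrast, Theorem 2 shows that allowing only $O(r)$ queries for a workload of rank $r$ can cost a factor of $\Omega(r/\ln^2r)$.

**Hierarchies and wavelets.** The agreement between these two strategies is an instance of a general law for total error. Their agreement on every query is special. By Theorem 5, some rectangular strategies have no square counterpart within a factor of $n^{1/5-o(1)}$.

## 7. Related Work

The closest work is that of Li et al. [11], which contains the framework, the $n^2$ bound and the comparison of hierarchies with wavelets. Yuan et al. [21] and McKenna et al. [14] optimize over restricted families of strategies. Recent work under pure privacy has concentrated on prefix sums. Arkhipov and Kalinin [1] improve the leading constant, starting from numerically optimized square matrices. Bhowmik and Hasan [5] prove a lower bound of the matching order for all strategies, and Harrison and Leeman [9] do so for all mechanisms. Our results concern arbitrary workloads.

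Row selection gives earlier ways to shrink a strategy. Volume sampling chooses $n$ of the $m$ rows with probability proportional to their squared determinant, and loses a factor of at most $m-n+1$ in expectation [2, 6]. We take the idea of weighting by a squared determinant from this work. Applying it to signs rather than to subsets gives a loss independent of $m$ and $n$. Spectral sparsification [4] preserves the profile with $O(n)$ reweighted rows, but its guarantee degenerates at exactly $n$ rows and does not address sensitivity. The affine dependence of a determinant on a rank-one update, used in Lemma 1, is also central in [13].

Several other ingredients are borrowed. Correcting wavelet queries by coarse coefficients resembles the lifting scheme of Sweldens [18]. Theorem 4 uses the method of locally stationary distributions of Liu et al. [12]. Our lower bounds follow Gluskin's approach of testing a random object against a net [8], with nets obtained by Maurey's sampling argument [15].

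The geometry of our question is related to the finite-dimensional basis problem, where random spaces are known to have no good basis [17]. That result concerns basis constants, a different quantity from the errors studied here.

## 8. Conclusion

We have determined, up to constant or logarithmic factors, how many queries the Laplace matrix mechanism needs. For total error, $5n$ queries attain the optimum and $n$ come within a constant factor. For the entire error profile, a square strategy can lose a factor of about $n^{1/5}$.

These results bound the size of a good strategy. They do not find one from the workload alone, since Theorem 4 needs a strategy as input. The constant in Theorem 3 is also too large to recommend the conversion in practice, and we have not tried to optimize it. We do not know the best constants in Theorems 1 and 3, or whether the conversion can be made to respect the order of a data stream.

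# Appendix

## A. Workloads of low rank

*Proof of Theorem 2(i).* Let $W=VA$ with $\Delta_A=1$ and $\|V\|_F^2=E=\mathrm{Opt}(W)$. We may assume that the columns $v_j$ lie in the range of $W$. Let the $r$ columns of $Q$ be an orthonormal basis for this range.

Keep the rows $a_j$ belonging to the $m-r$ longest columns $v_j$. Every other column has norm at most $\sigma=\sqrt{E/(m-r)}$, so $y_j=Q^tv_j/(\sigma\sqrt r)$ has $L_1$ norm at most 1. Replace all the other rows by the $r\times n$ matrix $\sum_jy_ja_j$, with reconstruction matrix $\sigma\sqrt r\,Q$. The sensitivity is still at most 1. The total error is at most $E+r^2\sigma^2\le(1+2r^2/m)E$. ∎

*Proof of Theorem 2(ii).* We may assume that $r$ is large. Let $W$ be an $r\times n$ standard Gaussian matrix with $n=\lceil Cm\ln r\rceil$. With probability at least $1/2$, it has rank $r$ and $\mathrm{Opt}(W)\le\|W\|_F^2\le2rn$.

Put $E=\kappa_1r^3/\ln r$, with $\kappa_1$ small. Suppose that $W=VA$, where $A$ has $m$ rows, $\Delta_A\le1$ and $\|V\|_F^2\le E$. The set $J=\{j:|v_j|^2>2E/r\}$ has at most $r/2$ elements.

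Each column of $W$ is a combination of the $v_j$ whose coefficients have $L_1$ norm at most 1. Replace the part outside $J$ by an average of $t=\lceil200E/r^2\rceil$ independent unbiased samples from $\{0\}\cup\{\pm v_j:j\notin J\}$. The mean squared error is at most $2E/(rt)\le r/100$, so some choice has error at most $\sqrt r/10$.

Round the entries of $V$ to the nearest multiple of $1/10$, obtaining $\tilde V$. This adds at most $\sqrt r/10$ to the error. Every column of $W$ is therefore within $\sqrt r/5$ of the span of the columns of $\tilde V$ in $J$ and at most $t$ others.

Now fix $\tilde V$ and $J$. Each such span has codimension at least $r/4$, so a Gaussian vector is that close to it with probability at most $e^{-\kappa r}$. If $\kappa_1$ is small, there are at most $(m+1)^t\le e^{\kappa r/2}$ spans. All $n$ columns are close with probability at most $e^{-\kappa rn/2}$.

There are $\exp(O(rm\ln r))$ pairs $(\tilde V,J)$. For large $C$, a union bound shows that the factorization exists with probability below $1/2$. Hence some $W$ has error ratio at least $E/(2rn)$, as claimed. ∎

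## B. Finding the signs

*Proof of Theorem 4.* We use the notation of Section 4 and assume $W\ne0$ and $k\ge1$. Let the columns of $Z_0$ be the vectors $z_0$ of the workload queries. Define
$$\hat Z=\mathrm{adj}(M)Z_0,\qquad\Phi(s)=\|\hat Z\|_F^2.$$
Where $\Phi>0$, put
$$g=\frac{\det(M)^2\|Z_0\|_F^2}{\Phi},\qquad
\phi_j=\frac{|\xi_j^t\hat Z|^2-4\|\hat Z_{\beta_j}\|_F^2}{\Phi},$$
with $\hat Z_{\beta_j}$ the rows of $\hat Z$ in $\beta_j$. Then $|\phi_j|\le4n$. By (2),
$$0\le g\le1,\qquad g\ge\frac59-\frac19\sum_j\phi_j.\tag{3}$$
By Proposition 4 and (1), it suffices to find $s$ with $g(s)\ge1/4$.

Let $\pi$ be the distribution proportional to $\Phi$. Let $K_j$ resample the signs in $\beta_j$ from their conditional distribution under $\pi$. Since $\Phi$ is a quadratic polynomial in these signs, their marginals can be computed and they can be sampled one by one in polynomial time. By Lemma 1, the expectation of $\phi_j$ is at most zero after an application of $K_j$.

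**The starting point.** As a function on $[-1,1]^n$, $\Phi$ is convex in each coordinate, and $\Phi(0)=\|Z_0\|_F^2$. Fixing one sign at a time gives $s_0$ with $\Phi(s_0)\ge\|Z_0\|_F^2$. For all $s$ we have $\|M\|\le2\sqrt n$, and so $\Phi(s)\le(4n)^{2n}\|Z_0\|_F^2$. Hence
$$\ln(1/\pi(s_0))\le D_0:=n\ln2+2n\ln(4n).$$

**The walk.** Starting at $s_0$, repeatedly apply $K_j$ for a uniformly random $j$. Let $\nu_i$ be the distribution after $i$ steps. The chain rule for relative entropy gives
$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu K_j\|\pi)+\mathrm{KL}(\nu\|\nu K_j).$$
By convexity and telescoping, the average of $\mathrm{KL}(\nu_i\|\nu_iK_j)$ over $j$ and $0\le i<i_0$ is at most $D_0/i_0$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{D_0/(2i_0)}$.

Take $i_0=\lceil128n^4D_0\rceil$ and stop at a uniformly random time $i<i_0$. Then
$$\mathbb E\sum_j\phi_j\le8n^2\sqrt{D_0/(2i_0)}\le\tfrac12.$$
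By (3), $\mathbb Eg\ge1/2$, so $g\ge1/4$ with probability at least $1/3$. We compute $g$ and repeat if necessary. ∎

## C. Tail bounds

In the rest of the Appendix we assume that $n$ exceeds a large absolute constant. Smaller $n$ are covered by $1\le\rho\le n$, where the upper bound comes from $B=I$.

We use the following consequence of the matrix Bernstein inequality [19]. Let $X_i$ be independent mean-zero matrices with at most $2n$ rows and columns. Suppose that $\|X_i\|\le b$ and that $\sum\mathbb EX_iX_i^t$ and $\sum\mathbb EX_i^tX_i$ have norm at most $\sigma^2$. Then, with probability at least $1-n^{-2}$,
$$\Big\|\sum X_i\Big\|\le C\big(\sigma\sqrt{\ln n}+b\ln n\big).\tag{4}$$

We also use the Hanson–Wright inequality [16]. For a uniform sign vector $s$,
$$\Pr\big[|s^tQs-\mathrm{tr}Q|>u\big]\le2\exp\big(-\kappa\min\{u^2/\|Q\|_F^2,\ u/\|Q\|\}\big).$$

**Lemma 2 (Sparse sign vectors).** *Let $v$ have independent entries, each a uniform sign with probability $\eta$ and zero otherwise. If $0\preceq Q\preceq I$, then for $u>0$,*
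$$\Pr\big[\,|v^tQv-\eta\,\mathrm{tr}Q|>\tfrac12\eta\,\mathrm{tr}Q+u\,\big]\le4e^{-\kappa u}.$$

*Proof.* Let $q$ be the sum of $Q_{ii}$ over the support of $v$. By the scalar Bernstein inequality, $|q-\eta\,\mathrm{tr}Q|\le\frac15\eta\,\mathrm{tr}Q+\frac u4$ except with probability $2e^{-\kappa u}$. Given the support, the corresponding submatrix of $Q$ has squared Frobenius norm at most $q$. By Hanson–Wright, $|v^tQv-q|\le\frac q4+\frac u2$ except with probability $2e^{-\kappa u}$. Add the two bounds. ∎

## D. The upper bound in Theorem 5

Let $\Delta_A=1$ and $\lambda=\max\{\lambda_0,\ln^3n\}$, so that $\lambda\le n^{1/5}$. Put $\alpha=C_1\lambda\ln n$ with $C_1$ large. We construct $B$ with at most $n+p$ rows such that
$$\Delta_B\le7,\qquad|Ax|^2\le C\lambda\ln n\,|Bx|^2\quad\text{for all }x.$$
This implies the bound.

Call a row *very heavy* if its weight exceeds $\lambda^3$. If $\lambda^3\ge n/p$, there are at most $p$ such rows. In that case we move them unchanged from $A$ into $B$, which adds at most 1 to the sensitivity of $B$. Otherwise $\lambda=n^{1/5}$, and there are at most $\lambda^2$ of them.

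It remains to treat a matrix with at most $\lambda^2$ very heavy rows, using $n$ queries of sensitivity at most 6. Let $G$ consist of its $k\le n/\lambda$ rows of weight $L_j>\lambda$, and let $A_0$ be the rest. Then $\|A_0\|^2\le\lambda$. If $k=0$, use the identity.

**Sampling cells.** Put each cell in $Y$ independently with probability $1/\lambda$, and let $Z$ be the complement. Subscripts $Y$ and $Z$ denote restriction to these cells. With positive probability, all of the following hold:

1. $|Y|\le2n/\lambda$.
2. Every row of weight $L$ has weight at most $2L/\lambda+C\ln n$ on $Y$.
3. $H:=\lambda G_YG_Y^t+\alpha I\succeq\frac12(GG^t+\alpha I)$.

The first two follow from the scalar case of (4). Only the at most $n$ rows of weight above 1 need to be checked. For the third, let $v_i=(GG^t+\alpha I)^{-1/2}Ge_i$. Then $|v_i|^2\le1/\alpha$ and $\sum v_iv_i^t\preceq I$. Apply (4) to $\sum_i(\lambda 1_{i\in Y}-1)v_iv_i^t$, with $b=\sigma^2=\lambda/\alpha$.

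Fix such a set $Y$. By Proposition 1, $\|(A_0)_Y\|^2=O(\ln n)$.

**Choosing a basis.** Let $\hat G=[\sqrt\lambda\,G_Y\ \ \sqrt\alpha\,I]$, so that $\hat G\hat G^t=H$. We form a matrix $U$ whose $k$ columns span the row space of $\hat G$. For each row $j$ that is not very heavy, take row $j$ of $\hat G/\sqrt\alpha$. Complete these with an orthonormal basis of their orthogonal complement in the row space. Since $H\succeq\alpha I$, we have $U^tU\succeq I$.

Let $\nu_j\ge1$ be the $L_1$ norm of column $j$ of $U$. Columns of the first kind have $\nu_j\le2L_j/\lambda+O(\ln n)$, with $L_j\le\lambda^3$. The at most $\lambda^2$ others have $\nu_j\le\sqrt{3n/\lambda}$. Therefore
$$\sum\nu_j^2\le12n\lambda,\qquad\sum\nu_j=O(n\ln n/\lambda).$$
We can thus partition $Z$ into blocks $\beta_1,\dots,\beta_k$ of sizes
$$\ell_j\ge\max\{\nu_j^2/(48\lambda),\ \nu_j\ln n\}.$$

**Choosing signs.** Give the cells of $Z$ uniform signs. Let column $j$ of $\Xi$ equal $(\nu_j/\ell_j)s_i$ on $\beta_j$ and zero elsewhere. Its entries are at most $1/\ln n$ in absolute value, and its squared norm is at most $48\lambda$.

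Suppose that a matrix $Q$ has columns of norm at most $q$. Applying (4) to the sum over cells gives, with probability at least $1-n^{-2}$,
$$\|Q\Xi\|\le C\big(\|Q\|/\sqrt{\ln n}+q\sqrt{\lambda\ln n}\big).$$
The number of rows of $Q$ is immaterial, since we may replace $Q$ by $(Q^tQ)^{1/2}$.

The matrix $P=H^{-1/2}G_Z$ has norm at most $\sqrt2$ and columns of norm at most $\alpha^{-1/2}$. For large $C_1$, we can therefore fix signs such that
$$\|P\Xi\|\le\tfrac12,\qquad\|(A_0)_Z\Xi\|=O(\sqrt{\lambda\ln n}).$$

**The strategy.** Given $x$, put $c_j=\nu_j^{-1}\sum_{i\in\beta_j}s_ix_i$. Then $x_Z=\Xi c+\zeta$ with $|\zeta|=|T_sx_Z|$. Split $U$ into its first $|Y|$ rows $U_1$ and its last $k$ rows $U_2$. Define
$$Bx=(y_1,\ y_2,\ T_sx_Z),\qquad y_1=\frac{x_Y}{\sqrt\lambda}-U_1c,\qquad y_2=\frac{Gx}{\sqrt\alpha}+U_2c.$$
There are $|Y|+k+(|Z|-k)=n$ queries. Since $\|Uc\|_1\le\|x_Z\|_1$, the sensitivity is at most 6.

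**The error.** The definitions give
$$\hat GUc=\hat G\begin{pmatrix}-y_1\\y_2\end{pmatrix}-G_Z(\Xi c+\zeta).$$
Multiply by $H^{-1/2}$. The matrix $H^{-1/2}\hat G$ is a contraction, and it is an isometry on the range of $U$. Thus
$$|Uc|\le(1+\sqrt2)|Bx|+\tfrac12|c|.$$
Since $|c|\le|Uc|$, both are at most $5|Bx|$. It follows that $|Gx|\le6\sqrt\alpha\,|Bx|$ and $|x_Y|\le6\sqrt\lambda\,|Bx|$. Finally,
$$|A_0x|\le\|(A_0)_Y\|\,|x_Y|+\|(A_0)_Z\Xi\|\,|c|+\|A_0\|\,|\zeta|=O(\sqrt{\lambda\ln n})\,|Bx|.$$
Together these give the required bound on $|Ax|$. ∎

## E. The lower bound in Theorem 5

Put $\Delta^2=\kappa_0\lambda_0/\ln n$. We show that $\rho(n,p)\ge\Delta^2/4$ if $\kappa_0$ is small. Since $\rho\ge1$, we may assume $\Delta\ge2$. Set
$$C_0=2^{15},\qquad\tau=2^{-8},\qquad h_0=\frac n{2C_0\Delta^2},$$
$$d=\lceil C_2\Delta^4\ln^2n\rceil,\qquad k=\max\{d,\lceil30p\ln n\rceil\},\qquad\eta=d/k.$$
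We first choose $C_2$ large. We then choose $\kappa_0$ small enough that $dk\le h_0$, which is possible because $\lambda_0^5\le n$ and $\lambda_0^3p\le n$.

Let $\Gamma$ be a $k\times n$ matrix with independent entries distributed as in Lemma 2. Put $G=\Gamma/(2d)$, and let $A$ consist of $I$ and $G$. With probability $1-o(1)$ we have $\Delta_A\le2$.

Suppose that $\rho(n,p)<\Delta^2/4$. For each such $\Gamma$, scaling and padding with zero rows give an $(n+p)\times n$ matrix $B$ with
$$\Delta_B=\Delta,\qquad B^tB\succeq I+G^tG.\tag{5}$$
We show that, for most $\Gamma$, no such $B$ exists.

### E.1 What the light rows must do

For a matrix $T$ with $n$ colum, define
$$R(T)=(I+T^tT)^{-1},\qquad S(T)=(I+T^tT/\tau^2)^{-1}.$$
Let $T_h$ be $B$ without its $h$ heaviest rows. The trace of $R(T_h)$ is nondecreasing in $h$. By Jensen's inequality and $\|B\|_F^2\le n\Delta^2$, it is at least $n/(2\Delta^2)$.

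Choose the least $h$ with $\mathrm{tr}R(T_h)\le C_0h$, and write $T,R,S$ for the resulting matrices. By minimality,
$$h_0\le h\le n,\qquad C_0h/2\le\mathrm{tr}R\le C_0h.$$
Each row of $T$ has weight at most $n\Delta/h$. Since $B^tB\succeq I$, at most $h$ eigenvalues of $T^tT$ are below 1. Hence $\mathrm{tr}S\le h+2\tau^2\,\mathrm{tr}R\le2h$.

**Lemma 3.** *On a subspace of $\mathbb R^k$ of dimension $k-p$,*
$$\Gamma R\Gamma^t\preceq6\,\Gamma S\Gamma^t+8d^2I.$$

*Proof.* Take $\gamma\in\mathbb R^k$ and put $f=G^t\gamma$. By (5), $f=B^ty$ for some $y$ in the range of $B$ with $|y|\le|\gamma|$.

Let $\Pi$ project onto the eigenvectors of $T^tT$ with eigenvalue at most $\tau^2$, so that $\Pi\preceq2S$. Let $y'$ be the shortest solution of $T^ty'=(I-\Pi)f$, padded with zeros on the deleted rows. Then
$$f^tRf\le|\Pi f|^2+|y'|^2.$$

The vector $y'$ is linear in $\gamma$, and the range of $B$ has codimension $p$. So $y'$ lies in this range for all $\gamma$ in a subspace of dimension $k-p$. For these $\gamma$,
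$$|\Pi f|=|B^t(y-y')|\ge|y-y'|\ge|y'|-|\gamma|.$$
Therefore $f^tRf\le3|\Pi f|^2+2|\gamma|^2\le6f^tSf+2|\gamma|^2$. Multiply by $4d^2$. ∎

### E.2 A short description of the light rows

**Lemma 4.** *There is a family of $\exp(O(n\Delta^2\ln^2n))$ matrices, independent of $\Gamma$, with the following property. For every $T$ as above, some member $\tilde T$ satisfies*
$$\tfrac12R\preceq R(\tilde T)\preceq2R,\qquad\tfrac12S\preceq S(\tilde T)\preceq2S.$$

*Proof.* Let $L_j$ be the weight of row $j$ of $T$. Put
$$\omega_j=\sum_i|T_{ji}|R_{ii},\qquad q_j=\lceil C_3(\Delta+\omega_j)\ln n\rceil\le n^3.$$
Obtain $\tilde T$ by rounding each entry of row $j$, independently and without bias, to an adjacent multiple of $1/q_j$. The rounding error has magnitude at most $1/q_j$ and variance at most $|T_{ji}|/q_j$.

Apply (4) to $(\tilde T-T)R^{1/2}$, written as a sum over entries. Each summand has norm at most $1/(C_3\ln n)$. The two variance matrices have norms at most $\max_j\omega_j/q_j$ and $\max_j\Delta/q_j$, which obey the same bound. For large $C_3$, with probability at least $1-n^{-2}$,
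$$|(\tilde T-T)v|\le\tfrac\tau4\big(|v|^2+|Tv|^2\big)^{1/2}\quad\text{for all }v.$$
Replacing $T$ by $\tilde T$ thus changes each of the norms $(|v|^2+|Tv|^2)^{1/2}$ and $(|v|^2+|Tv|^2/\tau^2)^{1/2}$ by a factor between $3/4$ and $5/4$. This gives the two comparisons.

To count the possible matrices, note that $\sum_j\omega_j\le\Delta\,\mathrm{tr}R$. Hence
$$\sum_jL_j\omega_j\le\frac{n\Delta}h\cdot\Delta\cdot C_0h=C_0n\Delta^2.$$
It follows that $\mathbb E\sum_{j,i}q_j|\tilde T_{ji}|=\sum_jq_jL_j=O(n\Delta^2\ln n)$. By Markov's inequality, some outcome satisfies both the comparisons and a bound of this order. That outcome is specified by the integers $q_j$ and a list of $O(n\Delta^2\ln n)$ signed positions. ∎

### E.3 Random queries defeat every description

Fix a member $\tilde T$ of the family and an integer $h\in[h_0,n]$. Write $\tilde R=R(\tilde T)$ and $\tilde S=S(\tilde T)$. By Sections E.1 and E.2, we need only consider pairs with
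$$\mathrm{tr}\tilde R\ge C_0h/4,\qquad\mathrm{tr}\tilde S\le4h.$$
Put $\mu=\eta C_0h/32$. Since $h\ge dk$, we have $\mu\ge\eta h\ge d^2$. We claim that, except with probability $e^{-\kappa dh}$,
$$\mathrm{tr}(\Gamma\tilde S\Gamma^t)\le7dh,\qquad\det\big(I+\Gamma\tilde R\Gamma^t/\mu\big)\ge2^{k/2}.\tag{6}$$

The first bound is Lemma 2 with $Q=I_k\otimes\tilde S$ and $u=dh$.

For the second, expose the rows of $\Gamma\tilde R^{1/2}$ in order. The squared distance of a row from the span of the earlier rows is a quadratic form as in Lemma 2. Its matrix has trace at least $\mathrm{tr}\tilde R-k\ge C_0h/8$. So the squared distance is at least $\mu$, except with conditional probability $4e^{-\kappa\eta h}$.

The probability that at least half the rows fail is at most $2^k(4e^{-\kappa\eta h})^{k/2}$, and $k\eta=d$. If fewer fail, the determinant is at least $2^{k/2}$. Indeed, in its expansion by Schur complements, each factor is at least 1 plus the corresponding squared distance divided by $\mu$. This proves the claim.

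We have $dh\ge C_2n\Delta^2\ln^2n/(2C_0)$. For large $C_2$, a union bound therefore gives a matrix $\Gamma$ with $\Delta_A\le2$ for which (6) holds for all the pairs at once.

Suppose that $B$ satisfies (5) for this $\Gamma$, and take the corresponding pair $(\tilde T,h)$. By Lemmas 3 and 4,
$$\Gamma\tilde R\Gamma^t\preceq24\,\Gamma\tilde S\Gamma^t+16d^2I$$
on a subspace of dimension $k-p$. The $k-p$ smallest eigenvalues of $\Gamma\tilde R\Gamma^t$ thus sum to at most $168dh+16d^2k\le184dh$. Each of the other $p$ eigenvalues is at most $\|\Gamma\|_F^2\le n^2$. Consequently,
$$\ln\det\big(I+\Gamma\tilde R\Gamma^t/\mu\big)\le\frac{184dh}\mu+3p\ln n\le0.18k+0.1k<\frac{k\ln2}2.$$
This contradicts (6) and completes the proof of Theorem 5. ∎
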